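# Polynomial-time reengineering of meso-scale topologies for generic feedback networks of bounded degree and spread

Claude

*Autonomous unpublished manuscript*

**Abstract** The structure of a tree of black boxes can be read directly from its input-output function. Regulatory networks, however, contain branches and feedback loops. We extend direct reengineering to such networks under three assumptions: the node functions are smooth and generic, the degrees are bounded, and the *spread* is bounded. The last condition means that the input space is spanned by perturbations which each involve few inputs and few branch points. It holds for trees and for bounded-degree networks with an inhibitor at every branch point, and it permits arbitrary depth, width and feedback. From exact Taylor coefficients of one stationary readout, up to an order independent of the network size, our algorithm finds the meso-scale topology in polynomially many operations on real numbers. If the arguments of each node are independent and determine no signal besides themselves and that node, it finds the entire graph, up to an unavoidable reversal of loops.

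## 1 Introduction

Combination screens expose cells to several stimuli and inhibitors at once and often record a single stationary phenotype. The proteins that mediate the response are not observed, and many cannot be perturbed directly. To use such screens for finding drug targets, one would like to recover the intermediate network without prescribing its kinetics and without searching through exponentially many graphs.

Schuppert [1] proposed to do this through identities satisfied by the input-output function. He described the system as a *functional network*, whose nodes are unknown functions of a few variables (see also [2]). For trees, he showed that differential constraints on triplets of inputs, of the kind considered by Leontief [3], reveal the graph. For non-hierarchical signalling networks he obtained tests for individual features, and left a full reconstruction open.

Farhoodi et al. [4] characterized the functions computed by trees. Filom et al. [5] proved that a feed-forward network imposes algebraic differential constraints whenever its nodes have fewer arguments than it has inputs, but gave no procedure for recovering an unknown graph. Other approaches need richer experiments or narrower models. Modular response analysis [6] permits feedback, but perturbs and measures every node. Learning by value injection [7] uses one output, but concerns acyclic circuits whose wires can all be overwritten. Fefferman [8] treats layered networks with a fixed sigmoid. The recent nonlinear results of [9] assume a known acyclic graph with all nodes measured, while [10] allows cycles and latent variables in linear models.

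We give a polynomial-time algorithm for generic networks of bounded degree and spread, given exact data. Neither the number of nodes nor the places where the inputs act need be known. To our knowledge, this is the first such algorithm for a single readout and black-box nodes that allows feedback, unbounded width, and nodes that are neither measured nor perturbed.

We first show that every small model which explains the response to a few inputs constrains all black boxes of the true network. We then show that models of bounded size supply a complete set of constraints. Finally, we solve these constraints by moving from one box to its neighbours.

Several tools are borrowed. Genericity through algebraic independence of Taylor coefficients is used in [11], and derivations are a classical means of exploiting such independence [12]. Lemma 1 uses the standard comparison of filtrations on modules of differential operators [13]. Recovering subspaces by differentiating their equations is the idea of generalized principal component analysis [14].

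## 2 Re-engineering of functional networks with branches and feedback

A functional network is a finite directed graph without self-loops. Its vertices are called *signals*. The $n$ signals without incoming edges are the *inputs*, with values $x_1,\dots,x_n$. The others are the *nodes*. Write $u_p$ for the value of a signal $p$. A node $z$ with argument set $\mathrm{pa}(z)$ obeys

$$u_z=f_z(u_p:p\in \mathrm{pa}(z)), \tag{1}$$

where $f_z$ is smooth near the operating point $0$ and $f_z(0)=0$. The *family* of $z$ is $C_z=\{z\}\cup\mathrm{pa}(z)$. One node $o$ is the *readout*.

Throughout, every node has between $2$ and $\Delta$ arguments, and every signal has at most $\Delta$ children. Every node can be reached from an input, and every signal has a directed path to $o$.

**Definition 1** The network is *generic* if the Taylor coefficients of positive order of all the $f_z$ are algebraically independent over $\mathbb Q$.

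This holds with probability one if the coefficients are drawn independently from continuous distributions. We repeatedly use the following consequence.

**(G)** If a rational function over $\mathbb Q$ of finitely many Taylor coefficients vanishes at the operating point, it is the zero function. It therefore vanishes at all nearby operating points. In particular, matrices of such functions have locally constant rank.

The linearization of (1) in the node values is invertible, because its determinant is a polynomial in the first-order coefficients with constant term $1$. Hence there is a unique stationary state $u(x)$ near $0$. The observed response is $y(x)=u_o(x)$.

Unless stated otherwise, $du_p$ is the differential at $x=0$. The *rank* of a set of signals is the dimension of the span of their differentials. It equals the largest number of vertex-disjoint paths from the inputs to that set [15], so it depends only on the graph. A set is *closed* if adding any further signal raises its rank.

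**Definition 2** The *view* of a node $z$ is $V_z=\mathrm{span}\{du_p:p\in C_z\}$. A *module* is the set of all signals whose differentials lie in a given inclusion-maximal view. The *meso-scale topology* lists the modules, states which of them contain each input and the readout, and gives the rank of every nonempty intersection of one or more modules.

The network is *resolved* if, for every node $z$, the differentials of its arguments are independent and $C_z$ is closed.

Thus a module lumps a black box together with everything that its arguments determine. Trees are resolved, as one sees from the supports of the differentials.

**Definition 3** A *branch point* is a node with at least two children. The inputs, the branch points and the readout are the *key signals*. A direction $\eta\in\mathbb R^n$ *moves* $p$ if $du_p(\eta)\ne0$. The *spread* is the least $a$ such that $\mathbb R^n$ is spanned by directions which each move at most $a$ key signals.

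For generic networks the spread also depends only on the graph. By an *inhibitor* of a node we mean an input whose only child is that node. No particular law of inhibition is assumed.

**Proposition 1** *A tree has spread $2$. If every directed path consisting of nodes without inhibitors contains at most $h$ branch points, the spread is at most $3+\Delta+\dots+\Delta^{h+1}$.*

*Proof* For a tree, use the coordinate directions.

For the second claim, select one inhibitor for each node that has one. The values of these nodes and of the unselected inputs are coordinates for the linearized network. Indeed, the equations of the other nodes determine those nodes, and the remaining equations then determine the selected inhibitors.

Vary one coordinate and fix the others. The effect travels only through nodes without inhibitors. It reaches at most $\Delta+\dots+\Delta^h$ branch points and is cancelled by at most $\Delta^{h+1}$ selected inhibitors. The only other key signals that can move are the varied signal, its inhibitor and the readout. ∎

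In particular, any bounded-degree network acquires bounded spread when its branch points receive inhibitors.

We count arithmetic operations, comparisons and extractions of real roots of univariate polynomials as single operations on real numbers.

**Theorem 1** (Direct reengineering) *For all $\Delta$ and $a$ there are computable integers $q=O(\Delta^5a^3)$ and $k$, and a deterministic algorithm, with the following properties for every generic network with degree bound $\Delta$ and spread at most $a$.*

*(i) The algorithm reads only the Taylor coefficients of $y$ that have order at most $k+\Delta$ and involve at most $q+\Delta$ inputs.*

*(ii) It returns the meso-scale topology after a number of operations polynomial in $n$.*

*(iii) If the network is resolved, it returns the graph up to renaming of unobserved nodes and reversal of disjoint loops. If the network is also feed-forward, only the renaming remains.*

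To *reverse* a directed loop is to solve the equation of each of its nodes for the preceding node on the loop. This leaves all stationary states near $0$ unchanged, so the data cannot detect it. The same ambiguity is familiar for linear models [10].

## 3 First step: structure constraints from local models

Any assignment of values to algebraically independent numbers extends to a derivation $\delta$ of $\mathbb C$ over $\mathbb Q$. Let $\delta$ act on formal power series coefficientwise. For series $\psi_i$ without constant terms,

$$\delta(h\circ\psi)=(\delta h)\circ\psi+\sum_i(\partial_ih\circ\psi)\,\delta\psi_i .$$

Fix a node $z$, an integer linear form $L$ in its arguments, and $i\ge1$. By genericity, there is a derivation with $\delta f_z=L^i$ and $\delta f_w=0$ for $w\ne z$. Applying it to (1) and solving the resulting linear system gives

$$\delta y=\lambda_z\,L(u(x))^i,\qquad \lambda_z(0)\ne0. \tag{2}$$

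Here $\lambda_z$ is the $(o,z)$ entry of the inverse linearization of (1). It does not depend on $L$ or $i$. It is nonzero at $0$ because there is a path from $z$ to $o$.

Equation (2) allows us to argue as if one black box could be varied alone. The next two lemmas show that other boxes cannot imitate all these variations unless one of them sees the varied quantity.

**Lemma 1** *Let $F$ be a field of characteristic zero and $K$ the fraction field of $F[[t_1,\dots,t_m]]$. Let $\alpha\ne0$, $\tau$ and $b_1,\dots,b_r$ be power series, with $r\ge1$. Let $\psi_1,\dots,\psi_r$ be finite tuples of series without constant terms. Suppose that for every $i\ge1$ there are series $h_{ij}$ with*

$$\alpha\tau^i=\sum_{j=1}^r b_j\,h_{ij}(\psi_j). \tag{3}$$

*Then, for some $j$, the gradient of $\tau$ lies in the $K$-span of the gradients of the components of $\psi_j$.*

*Proof* Suppose not. Then $\tau\ne0$, and we may discard the terms with $b_j=0$. For each $j$ choose a vector field $\xi_j$ over $K$ with $\xi_j\psi_j=0$ and $\xi_j\tau=1$. The operator $D_j=b_j\xi_jb_j^{-1}$ annihilates the $j$th term of (3).

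Let $\mathcal D=K[\partial_1,\dots,\partial_m]$ be the ring of differential operators. Filter $\mathcal D$ and

$$\mathcal M=\bigoplus_j\mathcal D/\mathcal DD_j$$

by order, and put $e=(1,\dots,1)\in\mathcal M_0$. With the induced filtration, $\mathrm{gr}(\mathcal De)$ is a submodule of $\mathrm{gr}\,\mathcal M$. It is therefore finitely generated over the polynomial ring $\mathrm{gr}\,\mathcal D$. Choose $\kappa$ so that $\mathcal D_\kappa e$ contains lifts of homogeneous generators. Induction on $l$ gives

$$\mathcal De\cap\mathcal M_l\subseteq\mathcal D_{l+\kappa}\,e .$$

The symbol of $Q=D_1\cdots D_r$ annihilates $\mathrm{gr}\,\mathcal M$, so $Q\mathcal M_l\subseteq\mathcal M_{l+r-1}$. With $s=(\kappa+1)r$, it follows that $Q^{\kappa+1}e\in\mathcal D_{s-1}e$. Hence some operator $P$, differing from $Q^{\kappa+1}$ only in order below $s$, lies in every $\mathcal DD_j$. By (3), $P(\alpha\tau^i)=0$ for all $i\ge1$.

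By the Leibniz rule, however, $\tau^{-i}P(\alpha\tau^i)$ is a polynomial in $i$ over $K$ with leading term $\alpha\tau^{-s}i^s$. It cannot vanish at every positive integer. ∎

A map has *constant rank to order $k$* if every minor of its Jacobian whose size exceeds the rank at $0$ has no terms of degree below $k$.

**Lemma 2** *For each $q$ there is a computable $k=k(q)$ with the following property. In the setting of Lemma 1, let $F=\mathbb C$, and let $m$, $r$ and the lengths of the $\psi_j$ be at most $q$. Suppose that $\alpha(0)\ne0$, that each $\psi_j$ has constant rank to order $k$, and that (3) holds for $1\le i\le k$ up to terms of degree above $k$. Then $d\tau(0)\in\mathrm{span}\,d\psi_j(0)$ for some $j$.*

*Proof* Otherwise there are counterexamples with arbitrarily large $k$ and the same $m$, $r$, lengths and ranks at $0$. Regard all Taylor coefficients as constant symbols. The hypotheses for all orders, together with the failure of the conclusion, form a set of first-order sentences about fields of characteristic zero. Every finite subset has a model, so the whole set has one by the compactness theorem [16].

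In this model (3) holds exactly, and each $\psi_j$ has the same rank over $K$ as at $0$. By Lemma 1, adjoining $\tau$ to some $\psi_j$ does not raise its rank over $K$. It then cannot raise its rank at $0$, a contradiction.

For each fixed $k$ the assertion is a first-order sentence about $\mathbb C$, and is therefore decidable. A suitable $k$ can be found by trial. ∎

We specify $q$ in Section 4 and set $k=k(q)$. For a set $T$ of inputs, let $y_T$ be the response with all other inputs set to zero.

**Definition 4** A *local model* on $T$ has a list $v$ of at most $q$ variables, including the $x_i$ with $i\in T$ and a further variable $v_0$. It has sublists $B_1,\dots,B_r$ and complex polynomials $P_j(v_{B_j})$ and $b_j(v)$ of degree at most $k$, such that:

(a) $P_j(0)=0$, and the $dP_j(0)$ are linearly independent;

(b) $y_T-v_0=\sum_jb_jP_j$ up to terms of degree above $k$;

(c) on the manifold germ $M=\{P_1=\dots=P_r=0\}$, each map $v_{B_j}$ has constant rank to order $k$.

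A covector $\ell$ *fits* the model if, for some $j$, the form $\sum_{i\in T}\ell_i\,dx_i$ lies in the span of $dv_{B_j}$ on the tangent space of $M$ at $0$.

A *structure constraint* on $T$ is a polynomial of degree at most $q$ in $(\ell_i)_{i\in T}$ that vanishes on every covector fitting all local models on $T$.

These notions depend only on the Taylor polynomial of $y_T$ of order $k$. A local model may restrict the inputs to a submanifold, and its variables need not correspond to true signals.

**Theorem 2** (Structure constraints) *In a generic network, every structure constraint vanishes on*

$$X=\bigcup_zV_z .$$

**Remark** If $y_T=g(h(x_1,x_2),x_3)$, the two boxes form a local model. It yields the constraint $\ell_3(\ell_1\,\partial_2y-\ell_2\,\partial_1y)=0$, with derivatives taken at $0$. This is how the triplet test of [1] enters our setting.

*Proof* Take a local model, a node $z$ and an integer form $L$. Apply the derivation of (2) to identity (b), and restrict to $M$. The terms $(\delta b_j)P_j$ disappear, leaving

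$$\lambda_zL^i=\sum_jb_j\,(\delta P_j)(v_{B_j})$$

up to terms of degree above $k$. By Lemma 2, the covector $dL$ fits the model. These covectors are Zariski dense in $V_z$, and the covectors that fit form a finite union of subspaces. Hence all of $V_z$ fits. ∎

## 4 Second step: completeness of the constraints

We now show that the true network supplies enough local models. The difficulty is that a perturbation which moves few key signals may still move arbitrarily many nodes.

Let $J$ be the Jacobian at $0$ of the expressions $u_z-f_z$ with respect to all signals. Row $z$ has support $C_z$. We identify a direction $\theta$ with the vector $(du_p(\theta))_p\in\ker J$.

**Lemma 3** *If $J\theta=0$ and $\nu^{\mathsf T}J$ vanishes on the support of $\theta$, then $\nu_z=0$ whenever $C_z$ meets that support.*

*Proof* Rescaling the rows by new algebraically independent numbers does not affect the assertion, and makes all nonzero entries of $J$ algebraically independent. For $p\in C_z$, choose a derivation with value $1$ on $J_{zp}$ and $0$ on the other entries. Then $(\delta J)\theta+J\delta\theta=0$. The support of $\delta\theta$ lies in that of $\theta$, so multiplication by $\nu^{\mathsf T}$ gives $\nu_z\theta_p=0$. ∎

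A *patch* $A$ is the set of signals moved by a nonzero direction. Its *weight* is its number of key signals. Let $E_A$ be the space of directions that move only signals in $A$. Unions of patches are patches, and so is the set of all signals.

A *link* of $A$ is a non-key node in $A$ with exactly one argument in $A$. Every other node whose family meets $A$ is a *junction* of $A$.

**Lemma 4** *Let $A$ be a patch of weight $w$.*

*(i) It has at most $\Delta w$ junctions. Its links form at most $\Delta^2w$ disjoint directed paths, called segments, each of which feeds a junction.*

*(ii) If $(\Delta+1)w+1\le q$, there is a local model on the inputs in $A$ such that every fitting covector $\ell$ satisfies $\ell|_{E_A}\in V_z|_{E_A}$ for some junction $z$.*

*Proof* (i) Count the edges whose tails lie in $A$. Key signals contribute at most $\Delta w$, and each non-key node contributes one. Every node in $A$ has an argument in $A$. Discard one such incoming edge for each non-key node in $A$. At most $\Delta w$ edges remain, and every junction is the head of one.

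Links cannot form a directed cycle, since it would have no path to the readout. They therefore form disjoint paths, and each junction is fed by at most $\Delta$ of them.

(ii) Set the signals outside $A$ to zero, and keep the equations (1) whose families meet $A$. The other equations hold automatically. By Lemma 3, the kept equations have independent differentials. They define a manifold $M$ of stationary states with tangent space $E_A$. On $M$, the map $u_{C_z}$ has rank

$$\dim M-|A\setminus C_z|+\mathrm{rank}\,J[\,\cdot\,,A\setminus C_z],$$

with $J$ evaluated at the point in question. This rank is locally constant by (G).

Each link is an invertible function of the signal that feeds its segment. Eliminate the links by substitution. This preserves $M$, the independence of the remaining equations, and the span on $M$ of the differentials of the variables in each junction equation.

Take $v_0=u_o$, adding the equation $v_0=0$ if $o\notin A$. There are at most $(\Delta+1)w+1$ variables. The function $y_T-v_0$ vanishes on $M$, so it lies in the ideal of the equations. Truncation at order $k$ gives the required model. ∎

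Fix a basis of $\mathbb R^n$ whose members each move at most $a$ key signals, and call their patches *elementary*. This basis is used only in the proofs. For a covector $\ell$ put

$$Z_\ell(A)=\{z:\ell|_{E_A}\in V_z|_{E_A}\}.$$

This set can only shrink when $A$ grows. Define

$$w_1=a(1+2\Delta^2a),\qquad c=\Delta w_1+\Delta^2a,$$

$$w_2=w_1+a\big((2\Delta+1)c+1\big),\qquad q=(\Delta+1)w_2+1.$$

**Lemma 5** (Localization) *For every $\ell\ne0$ there is a patch $A_1$ of weight at most $w_1$ with $|Z_\ell(A_1)|\le c$.*

*Proof* Choose a basis direction $\eta$ on which $\ell$ does not vanish, scaled so that $\ell(\eta)=1$. Let $A_0$ be its patch. For a segment $z_1\to\dots\to z_m$ of $A_0$, put $\pi_j=du_{z_j}/du_{z_j}(\eta)$.

We claim that if a patch $A$ contains $A_0$ and $\pi_i=\pi_j$ on $E_A$ for some $i<j$, then $z_{i+1},\dots,z_j$ are links of $A$.

Let $\rho$ be the row vector supported on $\{z_i,z_j\}$ that represents $\pi_j-\pi_i$. It annihilates $E_A$, so $\rho=\nu^{\mathsf T}J$ on $A$ for some $\nu$. Elimination along the segment also gives $\rho=\mu^{\mathsf T}J$ on $A_0$, where $\mu$ has support exactly $\{z_{i+1},\dots,z_j\}$. Lemma 3, applied to $\eta$ and $\nu-\mu$, shows that $\nu$ is nonzero at each of these nodes.

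For $\theta\in E_A$, the direction $\theta'=\theta-\pi_i(\theta)\eta$ moves neither $z_i$ nor $z_j$. Thus $\nu^{\mathsf T}J$ vanishes on its support. By Lemma 3, $\theta'$ moves no argument of $z_{i+1},\dots,z_j$. So $\theta$ moves no argument of these nodes outside $A_0$. Taking $\theta$ with support $A$ proves the claim.

It follows that

$$I(A)=\{j:\pi_j=\ell\text{ on }E_A\}$$

is an interval. If $A$ consists of all signals, this interval has at most one element, because every node has at least two arguments. Since the basis spans $\mathbb R^n$, the intervals $I(A_0\cup A')$, with $A'$ elementary, have at most one common element. The intersection of finitely many intervals is already the intersection of at most two of them.

For each of the at most $\Delta^2a$ segments of $A_0$, add the corresponding two elementary patches to $A_0$. The resulting patch $A_1$ has weight at most $w_1$.

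Let $z\in Z_\ell(A_1)$. Since $\ell(\eta)\ne0$, its family meets $A_0$. If $z$ is not a junction of $A_1$, it is therefore a link of both $A_1$ and $A_0$, say $z=z_j$. Its view on $E_{A_1}$ is spanned by $\pi_j$, so $j\in I(A_1)$. Each segment contains at most one such node. Adding the junctions gives at most $c$ nodes. ∎

**Theorem 3** (Completeness) *In a generic network of spread at most $a$, the common real zero set of the structure constraints is $X$. Every nonzero $\ell\in X$ lies in the views of at most $c$ nodes. The common kernel of the differentials of the constraints at $\ell$ is*

$$W_\ell=\sum_{z:\ \ell\in V_z}V_z. \tag{4}$$

*Proof* If a covector lies outside a subspace $W$, a nonzero minor exhibits this on at most $\dim W+1$ basis directions.

Let $\ell\ne0$, and take $A_1$ from Lemma 5. Every node with $\ell\in V_z$ belongs to $Z_\ell(A_1)$, so there are at most $c$ of them. Adding at most $(\Delta+1)c$ elementary patches gives a patch $A$ with

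$$Z_\ell(A)=\{z:\ell\in V_z\}.$$

For each junction $z$ of $A$ outside this set, choose $\theta_z\in E_A$ annihilated by $V_z$ with $\ell(\theta_z)=1$.

If $\ell\notin X$, every junction receives such a vector. By Lemma 4, the polynomial $\chi\mapsto\prod_z\chi(\theta_z)$ is a structure constraint. Its value at $\ell$ is $1$. Together with Theorem 2, this proves the first assertion.

Now let $\ell\in X$. Theorem 2 shows that the common kernel contains $W_\ell$. Given $\ell'\notin W_\ell$, add at most $\Delta c+1$ further elementary patches, so that some $\theta_0\in E_A$ is annihilated by $W_\ell$ and has $\ell'(\theta_0)=1$. The weight is at most $w_2$. Choose the $\theta_z$ as before for this enlarged patch. By Lemma 4,

$$\chi\longmapsto\chi(\theta_0)\prod_z\chi(\theta_z)$$

is a structure constraint. Its derivative at $\ell$ in the direction $\ell'$ is $1$. ∎

## 5 Third step: identification of the modules

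There are at most $an$ key signals. Applying Lemma 4 to the patch of all signals, which has no links, shows that there are at most $\Delta an$ nodes.

We use two standard facts.

- A function on $\mathbb C^m$ defined by a first-order formula without parameters is piecewise rational over $\mathbb Q$. The pieces are described by polynomial equations and inequations, and can be computed [16, Section 3.2].
- In a fixed number of real variables, cylindrical algebraic decomposition partitions space into connected cells on which given polynomials have constant signs, and supplies a point in each cell. Its cost is polynomial in the number and degrees of the polynomials. It also eliminates quantifiers [17, Chapter 11].

The space of constraints on $T$ is defined from the Taylor polynomial of $y_T$ by a fixed first-order formula. By the first fact, its reduced echelon basis is computed by a fixed finite program of rational operations and zero tests. Running this program for all $T$ with $|T|<q$ gives real bases of all these spaces in $O(n^q)$ operations. From now on, "constraints" means the members of these bases.

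We must still solve a polynomial system in $n$ unknowns. Formula (4) reduces this to problems of bounded dimension.

**Lemma 6** *The maximal views can be computed from the constraints in polynomially many operations.*

*Proof* We maintain a list of subspaces of $X$, starting with the line spanned by $dy$. Each listed subspace $U$ lies in a view, so $\dim U\le\Delta$. We process it once, as follows.

For $\ell\in U$, form the matrix

$$\Gamma(\ell)=\sum_P\nabla P(\ell)\nabla P(\ell)^{\mathsf T},$$

where $P$ runs over the constraints. For $\ell\ne0$ its kernel is $W_\ell$. The coefficients of its characteristic polynomial have degree $O(n)$ in at most $\Delta$ variables, and can be computed by interpolation. Decompose $U$ into cells for these coefficients and $|\ell|^2$.

On each cell other than $\{0\}$, the dimension of $W_\ell$ is constant. By (4), $W_{\ell'}\subseteq W_\ell$ for all $\ell'$ near $\ell$. Thus $W_\ell$ itself is constant on the cell, and the sample points yield every $W_\ell$ with $\ell\in U\setminus\{0\}$.

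Each $W_\ell$ has dimension at most $c\Delta$. The restrictions of the constraints to it therefore have a basis of bounded size. Being a maximal linear subspace of their zero set $X\cap W_\ell$ is a first-order condition of bounded size on an orthogonal projector. It has finitely many solutions, which the second fact lists. Add the new subspaces to our list.

Every $W_\ell$ is a sum of at most $c$ views, and every added subspace is its intersection with a view. Hence only polynomially many subspaces occur.

A maximal view that meets a listed subspace in some $\ell\ne0$ lies in $W_\ell$, and is therefore listed. For an edge $p\to z$ between nodes, both $V_p$ and $V_z$ contain $du_p\ne0$. Following paths backwards from the readout shows that all maximal views are reached. They are the maximal members of the final list. ∎

## 6 Fourth step: identification of shared signals

Two views can intersect even if their modules share no signal, for example when they are planes in the same three-dimensional space. To recognize true connections, we use the way the views change with the operating point.

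**Lemma 7** *Let $A$ and $B$ be closed sets of signals. A formal series $\varphi(x)$ that is both a series in $u_A$ and a series in $u_B$ is a series in $u_{A\cap B}$.*

*Proof* Write $\varphi=g(u_A)=h(u_B)$ and $R_z=u_z-f_z$. Regarding all signals as independent variables, there are series $\beta_z$ with

$$g(u_A)-h(u_B)=\sum_z\beta_zR_z. \tag{5}$$

Suppose that $\beta_z$ does not vanish identically on the stationary states. Apply the derivation of (2) to (5), and restrict to these states:

$$-\beta_zL^i=(\delta g)(u_A)-(\delta h)(u_B).$$

By Lemma 1 and (G), $dL$ lies in the span of $du_A$ or in that of $du_B$. This holds for every integer form $L$, so one of the two spans contains $V_z$. Closedness gives $C_z\subseteq A$ or $C_z\subseteq B$.

Now take the gradient of (5) in all signal variables, and restrict to the stationary states:

$$\nabla g-\sum_{C_z\subseteq A}\beta_z\nabla R_z=\nabla h+\sum_{C_z\not\subseteq A}\beta_z\nabla R_z .$$

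The left side is supported on $A$ and the right side on $B$. Pairing this vector with $du(x)$ expresses $d\varphi(x)$ as a combination of the $du_p(x)$ with $p\in A\cap B$. Complete a maximal independent subset of these signals to formal coordinates. By (G), $\varphi$ does not depend on the added coordinates. ∎

**Lemma 8** *The ranks of all nonempty intersections of modules can be computed in polynomially many operations from the data in Theorem 1(i).*

*Proof* Let $V_z(x)$ be the view at a nearby operating point. By (G), the program for the constraints follows the same branches at $x$ as at $0$, and its outputs $P(\,\cdot\,;x)$ vanish on $V_z(x)$. Performing the same operations on truncated series gives their expansions to order $\Delta$ in $x$. This uses only the stated data.

For a maximal view $V_z$, choose a basis of covectors that lie in no other maximal view. Polynomially many points of a moment curve in $V_z$ contain such a basis. At each chosen $\ell$, Theorem 3 gives $W_\ell=V_z$. Hence $n-\dim V_z$ of the constraints have an invertible Jacobian on the affine slice through $\ell$ orthogonal to $V_z$. Their unique nearby zero on this slice is its intersection with $V_z(x)$. Implicit differentiation therefore gives a basis of $V_z(x)$ to order $\Delta$.

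By Theorem 3, a collection of modules with nonempty intersection has at most $c$ members. For each collection of at most this size, let $\Omega_0(x)$ be the intersection of the corresponding views. Form the derived flag [18]:

$$\Omega_{j+1}=\{\omega\in\Omega_j:\ d\omega\equiv0\bmod\Omega_j\}.$$

All ranks are locally constant by (G). If $\omega_1,\dots,\omega_s$ is a basis of $\Omega_j$, then $\sum_i\gamma_i\omega_i$ belongs to $\Omega_{j+1}$ exactly when

$$\sum_i\gamma_i\,d\omega_i\wedge\omega_1\wedge\dots\wedge\omega_s=0.$$

Since $s\le\Delta$, this is a linear system of polynomial size. Each step costs one order of expansion, so we can compute $\Omega_\Delta(0)$.

The flag has stabilized by step $\Delta$. By the Frobenius theorem, $\Omega_\Delta$ is spanned by differentials of functions. Each of these is a function of the signals of any one module in the collection. Modules and their intersections are closed, so repeated use of Lemma 7 places $\Omega_\Delta(0)$ in the span of the differentials of the shared signals. Conversely, those differentials belong to every $\Omega_j$. Thus $\dim\Omega_\Delta(0)$ is the required rank. ∎

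**Algorithm 1** Direct reconstruction of networks with branches and feedback:

i. Compute the structure constraints on every set of fewer than $q$ inputs.

ii. Starting from $dy$, find the maximal views by Lemma 6.

iii. Test which of these views contain $dx_1,\dots,dx_n$ and $dy$.

iv. Compute the ranks of the intersections of the modules by Lemma 8.

v. For a resolved network, recover the families by inclusion-exclusion. Match the families bijectively to non-input signals that they contain. In each family, direct edges from the other signals to the matched one.

*Proof of Theorem 1* Steps i–iv establish (i) and (ii).

In a resolved network, each family is a minimal dependent set of signals. Its only linear relation is its own row of $J$. If $V_w\subseteq V_z$, closedness gives $C_w\subseteq C_z$. Rows $w$ and $z$ are then proportional, which forces $w=z$. So the modules are exactly the families, and these are distinct.

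The size of a family is its rank plus one. The size of an intersection of two or more families equals its rank, because it is a proper subset of a minimal dependent set. Inclusion-exclusion now gives the number of signals that belong to exactly any prescribed collection of families. Step iii identifies the inputs and the readout among them. Thus the families are known up to renaming.

The true network supplies a matching in step v, so one can be found in polynomial time. Any other matching differs from the true one by a permutation of the nodes. The nontrivial cycles of this permutation are disjoint directed loops, and the new matching reverses them. A feed-forward network has no such loops. This proves (iii). ∎

The bound on the spread cannot simply be omitted.

**Proposition 2** *For every order $m\ge1$ there are two generic feed-forward networks with three inputs and $\Delta=5$ whose responses agree to order $m$ and whose meso-scale topologies differ.*

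*Proof* Take a circuit of two-argument gates that forms all monomials of degrees $1$ to $m$ in $w,x_2,x_3$ and adds them with adjustable weights. To bound the number of children, let each signal $p=p_0$ supply its gates through copies $p_1,p_2,\dots$, one for each use. The copy $p_i$ has the argument $p_{i-1}$ and the dummy argument $p_{i-2}$. For $p_{-1}$ take the preceding signal in a topological order that starts $x_2,x_3,w$, and take $x_3$ when $p=x_2$.

In the first network, let $w$ have the arguments $x_1,x_2$. In the second, let it have $x_1,x_3$. All views have dimension at most two, so the first network has a module containing $x_1$ and $x_2$. The second has none, because every node reached from $x_1$ is also reached from $x_3$.

With the choice $w=x_1$, both networks realize every polynomial of degree at most $m$ without constant term. So the map from the Taylor coefficients of the nodes to those of the response, both up to order $m$, has a smooth right inverse. It is a submersion along the image of that inverse. Algebraically dependent coefficient vectors form a null set. By Fubini's theorem, almost every such polynomial is therefore the Taylor polynomial of a generic response of each network. ∎

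**Notes**

a. The data in Theorem 1 are limits of divided differences on a non-adaptive design. For each step size the design has $O(n^{q+\Delta})$ stationary experiments, and each experiment changes at most $q+\Delta$ inputs.

b. The order $k$ is computable and independent of the network size, but Lemma 2 gives no useful numerical bound for it. The exponent of the running time is also large.

c. The theorem concerns exact data and counts operations on real numbers. It gives no bound on bit complexity or on sensitivity to noise.

## 7 Conclusion

Direct reengineering does not depend on a tree structure. For generic networks of bounded degree and spread, small models fitted exactly to a few inputs determine the views of all modules. These views can be found one after another, starting from the readout, and their variation reveals the signals that connect them. The procedure takes polynomially many operations even when the network is wide, contains many loops, and has nodes that are neither measured nor perturbed.

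This removes, for a broad class of networks, the first of the two limitations named in [1], the restriction to trees. The second, stable estimation of the constraints from noisy screens, is not addressed here and is the main step that remains before practical use.

## References

1. Schuppert A: Efficient reengineering of meso-scale topologies for functional networks in biomedical applications. *J Math Ind* 2011, 1:6.
2. Fiedler B, Schuppert A: Local identification of scalar hybrid models with tree structure. *IMA J Appl Math* 2008, 73:449–476.
3. Leontief W: A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. *Bull Amer Math Soc* 1947, 53:343–350.
4. Farhoodi R, Filom K, Jones IS, Kording KP: On functions computed on trees. arXiv:1904.02309.
5. Filom K, Kording KP, Farhoodi R: PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.
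6. Kholodenko BN, Kiyatkin A, Bruggeman FJ, Sontag E, Westerhoff HV, Hoek JB: Untangling the wires: a strategy to trace functional interactions in signaling and gene networks. *Proc Natl Acad Sci USA* 2002, 99:12841–12846.
7. Angluin D, Aspnes J, Chen J, Wu Y: Learning a circuit by injecting values. *J Comput Syst Sci* 2009, 75:60–77.
8. Fefferman C: Reconstructing a neural net from its output. *Rev Mat Iberoam* 1994, 10:507–555.
9. Vizuete R, Hendrickx JM: Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements. arXiv:2510.20537.
10. Dai H, Albrecht I, Spirtes P, Zhang K: Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
11. Jones G, Kirby J, Le Gal O, Servi T: On local definability of holomorphic functions. arXiv:1712.07064.
12. Ax J: On Schanuel's conjectures. *Ann of Math* 1971, 93:252–268.
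13. Hotta R, Takeuchi K, Tanisaki T: *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser; 2008.
14. Vidal R, Ma Y, Sastry S: Generalized principal component analysis (GPCA). *IEEE Trans Pattern Anal Mach Intell* 2005, 27:1945–1959.
15. van der Woude JW: A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Math Control Signals Systems* 1991, 4:33–40.
16. Marker D: *Model Theory: An Introduction*. Springer; 2002.
17. Basu S, Pollack R, Roy M-F: *Algorithms in Real Algebraic Geometry*. 2nd edition. Springer; 2006.
18. Bryant RL, Chern SS, Gardner RB, Goldschmidt HL, Griffiths PA: *Exterior Differential Systems*. Springer; 1991.
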